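\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{notn}{Notation}
\newcommand{\col}{\circledast}
\newcommand{\nul}{\varnothing}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\title{Anti-Streams: Exact Annihilation of Symbolic Streams\\ Without Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two independent symbol streams \emph{collide} by keeping only the symbols on which they agree. An \emph{anti-stream} of a source is an independent stream whose collision with it is exactly white noise. The group inverse of a probabilistic finite state automaton (PFSA) is in general not an anti-stream, and some two-state sources have none at all. We prove that collision nevertheless admits exact and unique division among weakly dependent sources. Consequently, every irreducible hidden Markov pattern that uses all symbols has an anti-stream, once random pauses are allowed. This stream can be recorded in advance, and it annihilates no other source. The fraction of symbols kept is of the order of the inverse mixing time, whatever the number of states, and this order is optimal. Finally, given a bound on the mixing time, the anti-stream of a stationary pattern can be produced exactly from one sample path, without a model. Such a bound cannot be dispensed with, and linear expected delay is impossible.
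\end{abstract}

\section{Introduction and Motivation}

This paper is concerned with cancelling the statistical structure of a symbolic stream by means of a second stream that is generated without looking at the first.

Chattopadhyay, Wen and Ray~\cite{CWR10} showed that PFSA with positive symbol probabilities form an abelian group. The sum multiplies next-symbol probabilities and renormalizes them, and the zero element is symbolic white noise. They proposed to recognize a pattern $G$ by comparing the sensed stream with a stream from $-G$ and erasing the symbols that disagree. As they observed, this realizes the group sum when the two machines are synchronized and both stand still on a disagreement, and a physical source does neither. Their annihilator therefore runs one copy of $-G$ for each state and steers every copy with the sensed symbols.

Chattopadhyay and Lipson~\cite{CL14} later dropped the steering. Their method, data smashing, collides free-running streams, on the principle that every data stream has an anti-stream. There the term means a sample path of $-G$. They acknowledge the loss of synchronization and argue that the method still tells sources apart. Whether an independent stream can really reduce a source with memory to white noise is, to our knowledge, unsettled. This is the problem studied here:

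{\itshape Given a source, find an independent stream whose agreements with the source are exactly white noise, and whose agreements with any other source are not. Decide also whether this stream can be produced from data alone.}

The difficulty is that the output does not reveal where the erasures took place. Each output probability is an infinite sum over alignments, so whiteness is an infinite system of equations, and its solution must be a positive measure. We obtain the following answers.
\begin{enumerate}
\item Among weakly dependent sources, collision has exact division, and the quotient is unique among \emph{all} sources (Propositions~\ref{propdiv} and~\ref{propcancel}).
\item Every irreducible hidden Markov pattern that uses all symbols has an anti-stream with random pauses. On any individual sensed sequence, the output has the word frequencies of white noise exactly when the sequence has those of the pattern (Proposition~\ref{propmain}).
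\item Pauses are unavoidable. The symmetric binary Markov chain has an anti-stream without pauses if and only if its correlation is at most $1/3$. The density of our construction has the optimal order (Proposition~\ref{propsharp}).
\item A single circuit converts a sample path of any stationary pattern with bounded mixing time into its exact anti-stream. Without a mixing bound, no circuit can compare two streams by exact annihilation. With one, the converter cannot have linear expected delay (Propositions~\ref{propfree}--\ref{propdelay}).
\end{enumerate}

Section~\ref{secpre} fixes the terminology and credits the tools. Section~\ref{secdiv} develops the algebra of collisions, from which Section~\ref{secann} builds the annihilator. Section~\ref{secperf} bounds the achievable performance, and Section~\ref{secfree} treats operation without a model. Sections~\ref{secint} and~\ref{secsum} interpret and summarize the results.

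\section{Preliminary Concepts and Related Work}\label{secpre}

The alphabet $\Sigma$ has $k\ge2$ symbols. The letters $a,b$ denote symbols, and $\nul$ is the null string. A finite signed measure $\nu$ on $\Sigma^\star\cup\Sigma^\omega$ is determined by its \emph{prefix values}, where $\nu(w)$ is the measure of the set of strings beginning with $w$. We call $\nu(\nul)$ its \emph{mass}.

A \emph{source} is a probability measure $X$ on $\Sigma^\omega$, not necessarily stationary. We write $X(a|w)=X(wa)/X(w)$. Under convergence of all prefix values, the sources form a compact space. \emph{White noise} is the source $W(w)=k^{-|w|}$.

\begin{defn}[Collision]
For strings $x,y$ of equal length, finite or infinite, $x\wedge y$ is the string of those $x_t$ with $x_t=y_t$, in their original order. The collision $X\col Y$ is the law of $x\wedge y$ for independent $x\sim X$ and $y\sim Y$. It is commutative, and it extends bilinearly to finite signed measures on $\Sigma^\omega$.
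\end{defn}

For memoryless sources with positive probabilities, $X\col Y$ is the group sum of~\cite{CWR10}.

\begin{defn}[Anti-Stream]
For $0<s\le1$, the \emph{thinning} $X^{[s]}$ is obtained from $X$ by keeping each symbol independently with probability $s$. A source $Y$ is an \emph{anti-stream of $X$ at density $s$} if $X^{[s]}\col Y=W$.
\end{defn}

\begin{defn}[Pattern]
A \emph{pattern} is a hidden Markov source
\[
X(w)=\alpha M_{w_1}\cdots M_{w_n}\one .
\]
Here $\alpha$ is a probability row vector, the matrices $M_a$ are non-negative, and $M=\sum_aM_a$ is stochastic and irreducible. Let $\pi$ be the stationary distribution of $M$, and let $\bar X$ be the source with $\pi$ in place of $\alpha$. For $\beta>0$ and $\tau\ge1$, we call $X$ a \emph{$(\beta,\tau)$-pattern} if
\[
\min_a\bar X(a)\ge\beta,\qquad \sup_{n\ge1}\Big\|\sum_{t=0}^{n-1}(M^t-\one\pi)\Big\|_\infty\le\tau ,
\]
where $\|\cdot\|_\infty$ is the largest absolute row sum.
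\end{defn}

The sum equals $(I-M^n)(I-M+\one\pi)^{-1}$, so a finite $\tau$ always exists, even for periodic $M$. For aperiodic $M$, four times the mixing time will do. Every irreducible PFSA is a pattern, and so is its image under memoryless noise. Some $\beta>0$ is needed, since erasure cannot create a missing symbol.

\begin{defn}[Statistics of a Sequence]
A sequence $x\in\Sigma^\omega$ \emph{has statistics $\nu$ along $(n_i)$} if, for every $w$, the fraction of positions $t\le n_i$ at which $w$ begins tends to $\nu(w)$. Such a $\nu$ is a stationary source. We omit $(n_i)$ when it is the sequence of all integers. A sequence with statistics $W$ is \emph{normal}.
\end{defn}

\begin{notn}[Series]
$\A_\rho$ is the Banach algebra of real series $f=\sum_wf(w)\,w$ with $\|f\|_\rho=\sum_w\rho^{|w|}|f(w)|<\infty$. The product is concatenation, and the null string is written $1$. The mass $m(f)=\sum_wf(w)$ is multiplicative on $\A_1$.
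\end{notn}

\begin{notn}[Prefix Functions]
For $0<\rho<1$, $\M_\rho$ is the Banach space of functions $\nu$ on $\Sigma^\star$ with $|\nu|_\rho=\sum_w\rho^{|w|}|\nu(w)|<\infty$. We regard its elements as generalized prefix values. A signed measure satisfies $|\nu|_\rho\le\|\nu\|_{TV}/(1-\rho)$.

Prepending a string $u$ gives the function $u\cdot\nu$. It equals $\nu(v)$ at $uv$, equals $\nu(\nul)$ at proper prefixes of $u$, and vanishes elsewhere. For $f\in\A_1$ put $f\cdot\nu=\sum_uf(u)\,u\cdot\nu$. This has mass $m(f)\nu(\nul)$, and
\begin{equation}\label{eqact}
|f\cdot\nu|_\rho\le\frac{\|f\|_1|\nu|_\rho}{1-\rho}\ \text{ always},\qquad
|f\cdot\nu|_\rho\le\|f\|_\rho|\nu|_\rho\ \text{ if }\nu(\nul)=0 .
\end{equation}
For prefix functions and for series, $(\partial_u\nu)(w)=\nu(uw)$.
\end{notn}

\begin{defn}[Weak Dependence]
The \emph{cumulant series} $\varphi_X$ of a source $X$ is defined by the formal identity $\sum_wX(w)\,w=(1-\varphi_X)^{-1}$. For $\varepsilon<1$, the class $\W(\beta,\varepsilon)$ consists of the sources with
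\[
\min_aX(a)\ge\beta,\qquad \sum_{|w|=n}|\varphi_X(w)|\le\varepsilon^{n-1}\quad(n\ge2).
\]
\end{defn}

\begin{lem}[Cumulants]\label{lemcum}
Let $\varphi=\varphi_X$.
\begin{enumerate}
\item $\varphi(\nul)=0$, $\varphi(a)=X(a)$, and $\sum_a\varphi(wa)=0$ for $w\ne\nul$.
\item If $\varphi\in\A_1$, then $m(\varphi)=1$ and $X=\varphi\cdot X$.
\item If $X(w)=\alpha M_{w_1}\cdots M_{w_n}e$ for linear maps $M_a$, a vector $e$ and a functional $\alpha$ with $\alpha e=1$, then
\[
\varphi(w)=\alpha M_{w_1}(I-e\alpha)M_{w_2}\cdots(I-e\alpha)M_{w_n}e .
\]
The same holds with the maps in the opposite order in both formulas.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We have $X(wa)=\sum_{w=uv}X(u)\varphi(va)$. Summing over $a$ and inducting on $|w|$ gives 1), and hence $m(\varphi)=1$. For $w\neq\nul$, the value $(\varphi\cdot X)(w)$ is $\sum_{w=uv}\varphi(u)X(v)=X(w)$ plus the sum of $\varphi$ over the proper extensions of $w$. The latter vanishes by 1). For 3), insert $I=e\alpha+(I-e\alpha)$ between consecutive factors and expand.
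\end{IEEEproof}

We also need the deletion channel that keeps the symbol $a$ with probability $p(a)\in[\beta,1]$. Put $\rho=1-\beta/2$, and let $D$ be the algebra homomorphism with
\[
Da=p(a)\,a+1-p(a).
\]
It has norm at most one from $\A_\rho$ to $\A_{1/2}$. It also has norm at most one on $\A_1$, where it preserves mass. For $\nu\in\M_\rho$ write $\nu_a=\sum_w\nu(wa)\,w$, and define the bounded map $\widehat D:\M_\rho\to\M_{1/2}$ by
\[
(\widehat D\nu)(\nul)=\nu(\nul),\qquad(\widehat D\nu)_a=p(a)\,D\nu_a .
\]
If $\nu$ is a source, $\widehat D\nu$ is the output law of the channel, as one sees by summing over the position of the last kept symbol.

\begin{lem}[Deletion Is Injective]\label{lemdel}
The map $\widehat D$ is injective, and $\widehat D(f\cdot\nu)=(Df)\cdot\widehat D\nu$ for polynomials $f$. In particular, $X^{[s]}$ determines $X$.
\end{lem}
\begin{IEEEproof}
For $f=b$, the identity follows from $(b\cdot\nu)_a=1_{a=b}\,\nu(\nul)+b\,\nu_a$. It then extends to products and sums.

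For injectivity, suppose that $f\in\A_\rho$ and $Df=0$. Substitute complex square matrices $T_b$ of a fixed size for the symbols. The function $f(T)$ is holomorphic on the convex domain $\max_b\|T_b\|<\rho$. It vanishes on the non-empty open subset where $T_b=(1-p(b))I+p(b)T'_b$ with $\|T'_b\|<1/2$, because there $f(T)=(Df)(T')$. Hence it vanishes on the whole domain.

Now take the strings of length at most $n$ as an orthonormal basis. Let $T_b$ be $\rho/2$ times the map that prepends $b$ and kills strings of length $n$. Applying $f(T)$ to $\nul$ shows that $f(w)=0$ for $|w|\le n$.
\end{IEEEproof}

The coefficients of $\varphi_X$ are the Boolean cumulants of~\cite{SW97}, known in the theory of mixing sequences as centered moments~\cite{SS91}. Lemma~\ref{lemdel} is a matrix form of the generating function argument used in trace reconstruction~\cite{DOS17,NP17}. The classical ways of producing exactly fair symbols~\cite{vN51,E72,B86} inspect and recode blocks of the data. An anti-stream commits to all its choices before any data are seen.

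\section{Division of Symbolic Streams}\label{secdiv}

In this section $X\in\W(\beta,\varepsilon)$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\beta$; note that $k\le1/\beta$. We assume throughout that $\varepsilon>0$ lies below a threshold that depends only on $\beta$.

\subsection{A Recursion for the Collision}

Take $p(a)=X(a)$ in the definition of $D$. On polynomials, $D$ has the mass-preserving inverse given by $D^{-1}a=(a-1+p(a))/p(a)$. For $v\ne\nul$ define the polynomials
\[
h(v)=\sum_{|x|=|v|}\varphi_X(x)\,(x\wedge v),\qquad g(v)=D^{-1}h(v).
\]
Then $h(a)=Da$ and $g(a)=a$. For $|v|=n\ge2$ and any $\Lambda\ge1$, Lemma~\ref{lemcum} and the bound $\|D^{-1}a\|_\Lambda\le2\Lambda/\beta$ give
\begin{equation}\label{eqhg}
m(h(v))=m(g(v))=0,\qquad\|h(v)\|_1\le\varepsilon^{n-1},\qquad\|g(v)\|_\Lambda\le(2\Lambda/\beta)^n\varepsilon^{n-1}.
\end{equation}

\begin{lem}[Characterization of Collisions]\label{lemrec}
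Let $\nu$ be a finite signed measure on $\Sigma^\omega$, and let $\mu$ be its total variation measure. Then $U_w=X\col\partial_w\nu$ is the only family in $\M_{1/2}$ such that $U_w(\nul)=\nu(w)$, the norm $|U_w|_{1/2}$ is at most a fixed multiple of $\mu(w)$, and
\begin{equation}\label{eqrec}
U_w=\sum_{v\ne\nul}h(v)\cdot U_{wv}\qquad(w\in\Sigma^\star).
\end{equation}
\end{lem}
\begin{IEEEproof}
The stated family has the required masses and bounds. By Lemma~\ref{lemcum}, $X=\sum_x\varphi_X(x)\,x\cdot X$, with convergence in total variation. Also $\partial_w\nu=\sum_{|v|=n}v\cdot\partial_{wv}\nu$ for each $n$. Since $(x\cdot X)\col(v\cdot\nu')=(x\wedge v)\cdot(X\col\nu')$ when $|x|=|v|$, we obtain \eqref{eqrec}.

The difference of two such families has zero masses. Let $K$ be the least constant for which its norms are at most $K\mu(w)$. We have $\|h(a)\|_{1/2}\le1-\beta/2$ and $\sum_{|v|=n}\mu(wv)=\mu(w)$. Thus \eqref{eqact}--\eqref{eqrec} give
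\[
K\le\Big(1-\frac\beta2+\frac{\varepsilon}{1-\varepsilon}\Big)K,
\]
and so $K=0$.
\end{IEEEproof}

\subsection{Existence of Quotients}

\begin{prop}[Division]\label{propdiv}
For $X,Z\in\W(\beta,\varepsilon)$ there is a source $Y\in\W(\beta^2/2,C\varepsilon^{1/3})$ with $X\col Y=Z$. For all $a,w,u$ and $j\ge0$, it satisfies
\begin{equation}\label{eqreg}
Y(a|w)\ge\frac{\beta^2}{2},\qquad\Big|\sum_{|y|=j}\Big(\frac{Y(wyu)}{Y(w)}-Y(yu)\Big)\Big|\le2^{|u|+2-j}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Put $\eta=\varepsilon^{1/3}$ and $\Lambda=1/\eta$. Unmarked norms refer to $\A_\Lambda$ and to operators on it. We use the projections $P_0f=f(\nul)1$ and $P_1f=m(f)1$, both of norm one, and the estimate
\begin{equation}\label{eqsmall}
\sum_{n\ge2}n(4k\Lambda/\beta)^n\varepsilon^{n-1}=O(\Lambda^2\varepsilon)=O(\eta).
\end{equation}

\textit{(1) Encoding the target.} We have
\[
D^{-1}\Big(1-\sum_aZ(a)a\Big)=\sum_a\frac{Z(a)}{p(a)}(1-a)=c_0\Big(1-\sum_ar(a)a\Big),
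\]
where $c_0\in[1,1/\beta]$ and $r$ is a probability vector with $r(a)\ge\beta^2$. By \eqref{eqsmall}, the longer terms of $\varphi_Z$ have an image of norm $O(\eta)$ under $D^{-1}$. Dividing by the constant term $c_1=c_0+O(\eta)$, we may write
\[
D^{-1}(1-\varphi_Z)=c_1(1-\psi),\qquad\psi(\nul)=0,\qquad\Big\|\psi-\sum_ar(a)a\Big\|=O(\eta).
\]
For $f\in\A_\Lambda$ define the signed measure $Jf=(Df)\cdot Z$. It has mass $m(f)$ and total variation at most $\|f\|$. Moreover $J1=Z$, and $J(1-\psi)=0$ by Lemma~\ref{lemcum}.

Define $S_af=\partial_af+f(\nul)\,\partial_a\psi$. Since $\|\partial_a\|\le1/\Lambda$,
\begin{equation}\label{eqS}
\|S_a-r(a)P_0\|=O(\eta),\qquad\sum_aa\,S_af=f-f(\nul)(1-\psi).
\end{equation}

\textit{(2) An operator equation.} For a tuple of operators $N=(N_a)$, put
\[
N_v=N_{v_n}\cdots N_{v_1},\qquad B(N)f=\sum_{|v|\ge2}g(v)\,N_vf,
\]
with $N_\nul=I$. On the set $\max_a\|N_a\|\le2$, both the norm and the Lipschitz constant of $B$ are $O(\eta)$, by \eqref{eqhg} and \eqref{eqsmall}. The contraction principle gives a solution in this set of
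\[
N_a=S_a\big(I-B(N)\big)\qquad(a\in\Sigma),
\]
and it satisfies
\begin{equation}\label{eqN}
\|N_a-r(a)P_0\|=O(\eta).
\end{equation}
Apply the identity in \eqref{eqS} to $f-B(N)f$. It shows that $\sum_{v\ne\nul}g(v)N_vf$ differs from $f$ by a scalar multiple of $1-\psi$. Applying $J$ gives
\begin{equation}\label{eqJ}
Jf=\sum_{v\ne\nul}h(v)\cdot JN_vf .
\end{equation}
Taking masses, we get $m(f)=\sum_am(N_af)$. Therefore
\[
Y(w):=m(N_w1)
\]
satisfies $Y(\nul)=1$ and $Y(w)=\sum_aY(wa)$.

\textit{(3) Positivity.} Consider the cone of all $f$ with $f(\nul)>0$ and $\|f-P_0f\|\le f(\nul)/2$. For $f$ in this cone,
\[
m(f)=(1+O(\eta))f(\nul),\qquad\|f\|\le3m(f),\qquad\|N_af-r(a)P_0f\|=O(\eta)f(\nul).
\]
Since $r(a)\ge\beta^2$, each $N_a$ preserves the cone. The cone contains $1$. Hence $Y$ is a source, $Y(a|w)=r(a)+O(\eta)\ge\beta^2/2$, and $\|N_w1\|\le3Y(w)$.

\textit{(4) The collision.} The measure $U_w=JN_w1$ has mass $Y(w)$ and total variation at most $3Y(w)$. By \eqref{eqJ}, these measures satisfy \eqref{eqrec}. Lemma~\ref{lemrec} gives $X\col Y=U_\nul=Z$.

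\textit{(5) Weak dependence.} Since $(I-P_1)P_0=0$, \eqref{eqN} gives $\|(I-P_1)N_a\|=O(\eta)$. Part 3) of Lemma~\ref{lemcum} then yields $\sum_{|w|=n}|\varphi_Y(w)|\le(C\eta)^{n-1}$ for $n\ge2$.

The operator $\bar N=\sum_aN_a$ preserves mass. On series of mass zero it thus agrees with $(I-P_1)\bar N$, whose norm is at most $1/2$. The sum in \eqref{eqreg} equals $m(N_u\bar N^jf)$ for $f=N_w1/Y(w)-1$. This $f$ has mass zero and norm at most $4$, which proves \eqref{eqreg}.
\end{IEEEproof}

\subsection{Cancellation}

We show that an unknown factor is determined by the law of the collision, and also by its word frequencies alone. To express the latter, let $\nabla_a$ be the linear map that sends a string to the sum of the suffixes following its occurrences of $a$, that is, $\nabla_aw=\sum_{w=w'aw''}w''$. Define
\begin{equation}\label{eqF}
F_\nu(au)=\sum_{v\ne\nul}\Big(\big(\nabla_ah(v)\big)\cdot(X\col\partial_v\nu)\Big)(u).
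\end{equation}
This is linear in $\nu$. Lemma~\ref{lemcount} will identify it with the number of occurrences of $au$ in the output per input symbol.

\begin{prop}[Cancellation]\label{propcancel}
Let $X\in\W(\beta,\varepsilon)$, and let $\nu$ be any finite signed measure on $\Sigma^\omega$. If $X\col\nu=0$, or if $F_\nu=0$, then $\nu=0$.
\end{prop}
\begin{IEEEproof}
Let $\rho=1-\beta/2$, and let $\mu$ be the total variation measure of $\nu$. Consider the families $(V_w)$ in $\M_\rho$ with $V_w(\nul)=\nu(w)$ and with $|V_w|_\rho$ at most a fixed multiple of $\mu(w)$. They form a non-empty complete metric space under $\sup_w|V_w-V'_w|_\rho/\mu(w)$, where $0/0=0$. By \eqref{eqact} and \eqref{eqhg} with $\Lambda=1$, the right side of
\begin{equation}\label{eqV}
V_w=\sum_aa\cdot V_{wa}+\sum_{|v|\ge2}g(v)\cdot V_{wv}
\end{equation}
maps this space into itself with Lipschitz constant $\rho+O(\varepsilon)<1$. Let $(V_w)$ be the fixed point. Applying $\widehat D$ turns \eqref{eqV} into \eqref{eqrec}, so Lemma~\ref{lemrec} gives
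\[
\widehat DV_w=X\col\partial_w\nu .
\]

Put $K=\sup_{w\ne\nul}4^{-|w|}|V_w|_\rho$, which is finite. The operator $\partial_a$ has norm at most $2$ on $\M_\rho$. Applying it to \eqref{eqV} gives
\[
V_{wa}=\partial_aV_w-\sum_{|v|\ge2}\partial_a\big(g(v)\cdot V_{wv}\big).
\]
Since $\sum_{n\ge2}n(8k/\beta)^n\varepsilon^{n-1}=O(\varepsilon)$, it follows that
\begin{equation}\label{eqstep}
|V_{wa}|_\rho\le2|V_w|_\rho+O(\varepsilon)\,4^{|w|}K .
\end{equation}

We claim that either hypothesis implies $|V_a|_\rho=O(\varepsilon)K$. If $X\col\nu=0$, then $V_\nul=0$ by Lemma~\ref{lemdel}, and the claim is \eqref{eqstep} with $w=\nul$. Suppose instead that $F_\nu=0$. We have $\nabla_aD=p(a)D\nabla_a$, since an occurrence of $a$ survives deletion with probability $p(a)$, independently of what follows it. Thus \eqref{eqF} reads
\[
0=p(a)\,\widehat D\Big(V_a+\sum_{|v|\ge2}\big(\nabla_ag(v)\big)\cdot V_v\Big).
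\]
The bracket vanishes by Lemma~\ref{lemdel}. As $\|\nabla_ag(v)\|_1\le|v|\,\|g(v)\|_1$, the claim follows again.

The claim, together with \eqref{eqstep} for $w\ne\nul$, gives $K\le(1/2+O(\varepsilon))K$. Hence $K=0$, and $\nu(w)=V_w(\nul)=0$ for all $w\ne\nul$.
\end{IEEEproof}

\section{Semantic Annihilation Without Synchronization}\label{secann}

\subsection{Construction of the Anti-Stream}

\begin{lem}[Thinning Weakens Dependence]\label{lemthin}
If $X$ is a $(\beta,\tau)$-pattern and $s\tau\le\beta/2$, then $X^{[s]}\in\W(\beta/2,2s\tau)$.
\end{lem}
\begin{IEEEproof}
The thinned source has the matrices $GM_a$, where $G=\sum_{t\ge0}s(1-s)^tM^t$. Summation by parts gives
\[
G-\one\pi=s\sum_{n\ge1}s(1-s)^{n-1}\sum_{t<n}(M^t-\one\pi),
\]
so $\|G-\one\pi\|_\infty\le s\tau$. Hence $X^{[s]}(a)\ge\beta-s\tau$. Also, $(I-\one\alpha)G=(I-\one\alpha)(G-\one\pi)$ has norm at most $2s\tau$. Every row vector $z$ satisfies $\sum_a\|zM_a\|_{\ell^1}\le\|z\|_{\ell^1}$. The cumulant bound now follows from part 3) of Lemma~\ref{lemcum}.
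\end{IEEEproof}

For small $s\tau$, we take $Y$ to be the solution of $X^{[s]}\col Y=W$ given by Proposition~\ref{propdiv}.

\subsection{Operational Description of the Annihilator}

\begin{enumerate}
\item Offline, draw a sample path of $Y$ and write it on a tape. Each cell independently receives the next symbol of the path with probability $s$, and is otherwise left blank.
\item Online, report the $t$-th sensed symbol if it equals the content of the $t$-th cell, and erase it otherwise.
\end{enumerate}
If the sensed source is $X'$, the output has law $X'^{[s]}\col Y$. The next lemma describes what happens to a single sequence.

\begin{lem}[Word Counts]\label{lemcount}
Let the fixed sequence $x$ have statistics $\nu$ along $(n_i)$.
\begin{enumerate}
\item Let $y\sim Y$, with $Y$ as in Proposition~\ref{propdiv}. Let $\#_n(au)$ count the times $t\le n$ such that $x_t=y_t=a$ and the later agreements begin with $u$. Then almost surely $\#_{n_i}(au)/n_i\to F_\nu(au)$, where $F$ is formed with $Y$ in place of $X$.
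\item Almost surely, the thinning of $x$ has statistics $\nu^{[s]}$ along $(\lfloor sn_i\rfloor)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $\sigma$ be the shift, and let $I_t(x)$ be the probability that time $t$ is counted. Expand $Y=\sum_z\varphi_Y(z)\,z\cdot Y$. For $\ell<t$, the strings $z$ of length $\ell$ contribute $I_{t-\ell}(\sigma^\ell x)\sum_{|z|=\ell}\varphi_Y(z)$, which vanishes unless $\ell=1$. Let $b_t(x)$ be the contribution of the strings with $|z|\ge t$. With $I_0=0$, we obtain
\[
I_t(x)=I_{t-1}(\sigma x)+b_t(x).
\]
The terms $b_t$ decay geometrically in $t$, uniformly in $x$. By \eqref{eqF}, $\sum_tb_t(x)=F_{\delta_x}(au)$, where $\delta_x$ is the point mass at $x$. Therefore
\[
\E\,\#_n(au)=\sum_{j<n}F_{\delta_{\sigma^jx}}(au)+O(1).
\]
By the first part of \eqref{eqreg}, the probability of fewer than $|u|$ agreements in $\ell$ given consecutive steps tends to zero as $\ell\to\infty$, uniformly in $x$ and in the starting time. So $x\mapsto F_{\delta_x}(au)$ is continuous, and $\E\,\#_{n_i}(au)/n_i\to F_\nu(au)$.

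For almost sure convergence, fix $\ell$. Let $A_t$ be the event that $t$ is counted and the occurrence is complete by time $t+\ell$. Let $B_t$ be the event of fewer than $|u|$ agreements in $(t,t+\ell]$. The indicator that $t$ is counted lies between $1_{A_t}$ and $1_{A_t}+1_{B_t}$. Both events depend only on $y_t,\dots,y_{t+\ell}$, so by \eqref{eqreg} their partial sums have variance at most a constant times $n$. Chebyshev's inequality and the Borel--Cantelli lemma along the squares show that these sums are almost surely within $o(n)$ of their means. Letting $\ell\to\infty$ proves 1).

For 2), count the times at which $a$ is kept and the later kept symbols begin with $u$. The mean count divided by $n_i$ tends to $s\,\nu^{[s]}(au)$, since $\nu$ is stationary. The same truncation gives almost sure convergence, and $sn+o(n)$ of the first $n$ symbols are kept.
\end{IEEEproof}

\begin{prop}[Main Result]\label{propmain}
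For every $\beta>0$ there is $c=c(\beta)>0$ with the following property. Every $(\beta,\tau)$-pattern $X$ has exactly one anti-stream $Y$ at each density $s\le c/\tau$. Moreover:
\begin{enumerate}
\item For every source $X'$,
\[
X'^{[s]}\col Y=W\iff X'=X .
\]
\item For every fixed sensed sequence $x$, the output is almost surely normal if $x$ has statistics $\bar X$, and is almost surely not normal otherwise.
\item For every $x$, the fraction of sensed symbols reported has lower limit at least $s\beta^2/8$, almost surely.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
For $c\le\beta/2$, both $X^{[s]}$ and $W$ lie in $\W(\beta/2,2c)$, by Lemma~\ref{lemthin}. For small $c$, Proposition~\ref{propdiv} provides an anti-stream $Y\in\W(\beta^2/8,Cc^{1/3})$. Decrease $c$ so that Proposition~\ref{propcancel} applies to both $X^{[s]}$ and $Y$.

Cancelling $X^{[s]}$ shows that $Y$ is unique. If $X'^{[s]}\col Y=W$, cancelling $Y$ gives $X'^{[s]}=X^{[s]}$, and then $X'=X$ by Lemma~\ref{lemdel}. This proves 1). Statement 3) follows from $Y(a|w)\ge\beta^2/8$.

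For 2), note that $\#_n(w)$ counts the occurrences of $w$ beginning in the first $\sum_a\#_n(a)$ output positions. Almost every sample path of $X$ has statistics $\bar X$, and almost surely gives a normal output. Applying the two parts of Lemma~\ref{lemcount} to such a path yields
\[
F_{\bar X^{[s]}}(w)=\kappa\,k^{-|w|}\qquad(w\ne\nul),
\]
where $\kappa>0$ by 3). By the same lemma, every $x$ with statistics $\bar X$ almost surely gives a normal output.

Any other $x$ has, by compactness, statistics $\nu\ne\bar X$ along some subsequence. If its output were normal with positive probability, Lemma~\ref{lemcount} would give $F_{\nu^{[s]}}(w)=\kappa'k^{-|w|}$ for some $\kappa'$. Proposition~\ref{propcancel} would then give $\nu^{[s]}=(\kappa'/\kappa)\bar X^{[s]}$. Comparing masses shows that $\kappa'=\kappa$. Lemma~\ref{lemdel} now gives $\nu=\bar X$, a contradiction.
\end{IEEEproof}

\begin{rem}
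The constant $c$ does not depend on the number of states. The pattern may have zero symbol probabilities at some states and may be corrupted by memoryless noise, two cases that \cite{CWR10} leaves for future work. It need not have a synchronizing string.
\end{rem}

Recall that a $d$-Markov machine is a PFSA whose state is the string of the last $d$ symbols.

\begin{cor}[Anti-Streams Without Pauses]
Fix $d\ge1$ and a probability vector $p$ with $\min_ap(a)=\beta>0$. There is $\delta>0$ such that the conclusions of Proposition~\ref{propmain} hold with $s=1$ for every $d$-Markov machine whose next-symbol probabilities are all within $\delta$ of $p$.
\end{cor}
\begin{IEEEproof}
By the preceding proof, it suffices to show that $X\in\W(\beta/2,2c)$. Put $H_a=(I-\one\alpha)M_a$. When $\delta=0$ we have $H_a\one=0$. In that case also
\[
H_{a_1}\cdots H_{a_d}=(I-\one\alpha)M_{a_1}\cdots M_{a_d}=0,
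\]
because $M_{a_1}\cdots M_{a_d}$ has identical rows. In general, both $H_a\one$ and these products are therefore of order $\delta$.

The formula $\varphi_X(w)=\alpha M_{w_1}H_{w_2}\cdots H_{w_n}\one$ contains $1+\lfloor(n-2)/d\rfloor\ge(n-1)/d$ such factors. Thus $\sum_{|w|=n}|\varphi_X(w)|\le(C'\delta^{1/d})^{n-1}$, where $C'$ depends only on $k$ and $d$.
\end{IEEEproof}

\section{Performance of Anti-Streams}\label{secperf}

One family shows that the group inverse, the absence of pauses and a density of larger order all fail. For $-1\le\lambda<1$, let $B_\lambda$ be the Markov chain on $\{+1,-1\}$ that starts uniformly and changes sign with probability $(1-\lambda)/2$. Its inverse in the group of~\cite{CWR10} is $B_{-\lambda}$ when $|\lambda|<1$. For $\lambda\ge0$ it is a $(1/2,\tau)$-pattern with $\tau=1/(1-\lambda)$.

\begin{prop}[Sharp Threshold]\label{propsharp}
Let $0<\lambda<1$ and $\tau=1/(1-\lambda)$.
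\begin{enumerate}
\item $B_\lambda\col B_{-\lambda}=B_{\lambda^2}\ne W$.
\item $B_\lambda$ has an anti-stream at density $s$ if and only if $s(\tau-1)\le1/2$. For $s=1$ this means $\lambda\le1/3$.
\item Any erasure rule that turns $B_\lambda$ into white noise, even one that sees the whole sensed stream, almost surely keeps at most $(1+o(1))n/\tau$ of the first $n$ symbols.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Put $u(\lambda)=\lambda/(1-\lambda)$, which maps $[-1,1)$ bijectively onto $[-1/2,\infty)$. The collision $B_\lambda\col B_{\lambda'}$ is the pair chain watched on the diagonal. It is Markov and invariant under a global change of sign, so it equals some $B_{\lambda''}$.

Let $\theta,\theta'$ be the two probabilities of a sign change. Let $\zeta$ be the mean of the next kept symbol, starting from the pair $(+1,-1)$. A first-step analysis from $(+1,-1)$ and from $(+1,+1)$ gives
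\[
\zeta=\theta'-\theta+(1-\theta-\theta')\zeta,\qquad\lambda''=1-\theta-\theta'+(\theta'-\theta)\zeta .
\]
Hence $1-\lambda''=4\theta\theta'/(\theta+\theta')$, or equivalently
\begin{equation}\label{equ}
u(\lambda'')=\tfrac12\big(u(\lambda)+u(\lambda')\big).
\end{equation}
Taking $\lambda'=-\lambda$ proves 1).

The thinning of $B_\lambda$ is the symmetric chain with correlation $\sum_{j\ge1}s(1-s)^{j-1}\lambda^j$. So thinning multiplies $u(\lambda)=\tau-1$ by $s$, and it suffices to prove 2) for $s=1$. If $u(\lambda)\le1/2$, choose $\lambda'$ with $u(\lambda')=-u(\lambda)$ and apply \eqref{equ}.

Conversely, let $x\sim B_\lambda$, and let $y$ be any independent stream for which $z=x\wedge y$ is white. If $L_n$ is the number of agreements up to time $n$, then
\[
\sum_{t\le n}x_t+\sum_{t\le n}y_t=2\sum_{i\le L_n}z_i,\qquad 2L_n=n+\sum_{t\le n}x_ty_t .
\]
Given $y$, the last sum has second moment at most $n(1+\lambda)/(1-\lambda)$. Hence $L_n/n\to1/2$ in probability. Anscombe's theorem~\cite{A52} says that the central limit theorem for i.i.d.\ sums persists at random indices $L_n$ whenever $L_n/n$ tends in probability to a positive constant. Thus $n^{-1/2}\sum_{t\le n}(x_t+y_t)$ tends in law to a centered normal variable of variance $2$.

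By the central limit theorem for Markov chains, $n^{-1/2}\sum_{t\le n}x_t$ tends to a centered normal variable of variance $1+2u(\lambda)$. Adding an independent variable cannot increase the modulus of a characteristic function. Therefore $1+2u(\lambda)\le2$, which proves 2).

For 3), the first $n$ sensed symbols contain $(1+o(1))n/(2\tau)$ sign changes, while the first $L$ white symbols contain $(1+o(1))L/2$. Erasure does not increase the number of sign changes.
\end{IEEEproof}

\begin{rem}
Proposition~\ref{propmain} keeps a fraction of order $1/\tau$ of the symbols. So, for fixed $\beta$ and in the worst case over binary $(\beta,\tau)$-patterns, steering by the sensed symbols improves this fraction by at most a constant factor.
\end{rem}

\section{Anti-Streams Without a Model}\label{secfree}

Data smashing~\cite{CL14} aims to obtain the anti-stream from a sample path instead of a model. By a \emph{circuit} we mean any randomized procedure that reads its input streams in order and writes each output symbol after finitely many reads. No limit is placed on its computation.

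\begin{prop}[Exact Data Smashing]\label{propfree}
Fix $\beta$ and $\tau$, and let $s=c(\beta)/\tau$. There is a single circuit $\Phi$ that maps a sample path $x$ of any stationary $(\beta,\tau)$-pattern $X$ to a stream whose law is exactly the anti-stream of $X$ at density $s$. Consequently, if $x'$ is an independent sample path of any source $X'$, the collision of $\Phi(x)$ with the thinned $x'$ is white noise if and only if $X'=X$.
\end{prop}
\begin{IEEEproof}
We adapt the successive corrections of Keane and O'Brien~\cite{KO94} to a single dependent stream.

Let $\mathcal C$ be the closure of the set of stationary $(\beta,\tau)$-patterns. It is compact. Thinning is continuous and $\W(\beta/2,2c)$ is closed. So every $X\in\mathcal C$ has a unique anti-stream $Y_X$ at density $s$, and $Y_X(a|w)\ge\beta_1:=\beta^2/8$. Collision is jointly continuous when one factor obeys this lower bound, since the waiting times for agreements then have uniformly geometric tails. By uniqueness and compactness, $X\mapsto Y_X$ is continuous.

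For a stationary pattern, two occurrences of $w$ separated by a gap $j$ have covariance $\pi M_w(M^j-\one\pi)M_w\one$, where $M_w=M_{w_1}\cdots M_{w_{|w|}}$. So the frequency of $w$ over $n$ positions has mean $X(w)$ and variance at most $2(|w|+\tau)/n$. This passes to $\mathcal C$. Let $\hat X_n\in\mathcal C$ be nearest to the word frequencies of $x_1\cdots x_n$ in the metric $\sum_w(2k)^{-|w|}|X(w)-X'(w)|$. Then, for every continuous $\gamma:\mathcal C\to\mathbb R^\Sigma$,
\begin{equation}\label{eqcons}
\sup_{X\in\mathcal C}\E_X\big\|\gamma(\hat X_n)-\gamma(X)\big\|_\infty\to0 .
\end{equation}

We construct continuous functions $q_w:\Sigma^\omega\to(0,1]$ with
\[
q_\nul=1,\qquad\sum_aq_{wa}=q_w,\qquad\E_Xq_w=Y_X(w)\quad(X\in\mathcal C).
\]
Suppose that $q_w$ is given, and put $\gamma_0(X)=Y_X(\cdot|w)$. Define recursively
\[
f_j=\gamma_j(\hat X_{n_j}),\qquad\gamma_{j+1}(X)=\gamma_j(X)-\frac{\E_X[q_wf_j]}{Y_X(w)} .
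\]
Each $\gamma_j$ is continuous. By \eqref{eqcons} and $Y_X(w)\ge\beta_1^{|w|}$, we can choose $n_j$ so that $\gamma_{j+1}$ is uniformly at most $\beta_12^{-j-2}$. The coordinates of $f_0$ sum to one, and those of each later $f_j$ sum to zero. Hence $f=\sum_jf_j$ converges uniformly to a probability vector with entries at least $\beta_1/2$. Telescoping gives $\E_X[q_wf(a)]=Y_X(wa)$, and we set $q_{wa}=q_wf(a)$.

Having written $w$, the circuit draws a uniform key in $[0,1]$ and locates it among the cumulative sums of $f(x)$. Each $f_j$ depends on finitely many symbols, and the tail bounds are known, so this almost surely takes finitely many reads. Given $x$, the output begins with $w$ with probability $q_w(x)$. Its law is therefore $Y_X$, and Proposition~\ref{propmain} gives the last assertion.
\end{IEEEproof}

The next result shows that a restriction on the sources is needed, whatever operations the circuit uses.

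\begin{prop}[No Universal Smashing]\label{propnouniv}
Suppose that a two-input circuit outputs white noise whenever its inputs are independent sample paths of the same stationary $d$-Markov machine with positive probabilities, for every $d$. Then, on independent paths of \emph{any} two such machines $X_1$ and $X_2$, its output begins with $w$ with probability at most $4k^{-|w|}$.
\end{prop}
\begin{IEEEproof}
Let $X^{(n)}$ be the stationary $n$-Markov machine that agrees with $(X_1+X_2)/2$ on strings of length $n+1$. Consider the event that the circuit writes $w$ after at most $n$ reads of each input. Under $(X^{(n)},X^{(n)})$ its probability is at most $k^{-|w|}$, and is at least a quarter of its probability under $(X_1,X_2)$. Let $n\to\infty$.
\end{IEEEproof}

Thus a whiteness test with false alarm probability $\alpha$ detects $X_1\ne X_2$ with probability at most $4\alpha$, however long it runs. Even with a mixing bound, exactness has a price.

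\begin{prop}[Delay]\label{propdelay}
Let $\beta<1/k$ and $\tau\ge2$, and let $\Phi$ be any circuit with the property in Proposition~\ref{propfree}. Let $R_t$ be the number of symbols it reads in order to write $t$ symbols. On white input, $\E R_t$ is not bounded by any polynomial in $t$.
\end{prop}
\begin{IEEEproof}
Suppose that it is. Collide $\Phi(x)$ with the thinned $x'$ until two symbols $z_1,z_2$ have been reported. Let $R$ be the larger of the numbers of symbols read from $x$ and from $x'$; it is a randomized stopping time. Expectations refer to independent white inputs. For these, the position in $\Phi(x)$ of the second agreement is negative binomial and independent of $(R_t)$. Hence $\E R<\infty$.

Let $\chi$ take the values $1$ and $-1$ on two symbols and vanish on the others. Put $f=\chi(z_1)\chi(z_2)$, so that $\E f=0$. Let $X_{\delta,\lambda}$ emit $a$ at time $t$ with probability $(1+\delta e_t\chi(a))/k$, where the hidden signs $(e_t)$ have law $B_\lambda$. For $\lambda=1$, the signs all equal one uniform sign. The likelihood ratio at time $R$ of two independent such inputs is
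\[
L=\ell(x)\ell(x'),\qquad\ell(x)=\E_e\prod_{t\le R}\big(1+\delta e_t\chi(x_t)\big).
\]
Pairing $e$ with $-e$ and using the inequality of arithmetic and geometric means gives $L\ge(1-\delta^2)^R\ge1-\delta^2R$. As $\delta\to0$, we have pointwise
\[
\frac{L-1}{\delta^2}\to Q_\lambda:=\sum_{i<j\le R}\lambda^{j-i}\big(\chi(x_i)\chi(x_j)+\chi(x'_i)\chi(x'_j)\big)\ \ge-R .
\]
Moreover $\E Q_\lambda=0$. For $\lambda<1$ this is optional stopping with bounded increments, and for $\lambda=1$ it follows from Wald's identities.

For $0\le\lambda\le1/2$, the source $X_{\delta,\lambda}$ is a stationary $(\beta,\tau)$-pattern. For $\lambda=1$ and small $\delta$, it is a mixture of two such patterns. In these cases $R$ is almost surely finite on the perturbed inputs, so $\E L=1$. Scheff\'e's lemma, applied to $(L-1)/\delta^2+R\ge0$, then gives
\begin{equation}\label{eqlim}
\E[fQ_\lambda]=\lim_{\delta\to0}\delta^{-2}\E[fL].
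\end{equation}
For $\lambda\le1/2$ the output is white, so $\E[fQ_\lambda]=0$. This expression is a power series in $\lambda$ with coefficients bounded by $2\E R$, and so it vanishes on $[0,1)$. Scheff\'e's lemma, applied to $Q_\lambda+R$ as $\lambda\uparrow1$, gives $\E[fQ_1]=0$.

For $\lambda=1$, however, the inputs are conditionally memoryless, with laws $(1+\theta\chi)/k$ and $(1+\theta'\chi)/k$, where $\theta,\theta'$ are independent and uniform on $\{\delta,-\delta\}$. By uniqueness, the anti-stream of the first is its group inverse. The output is then memoryless, with weights $(1+\theta'\chi)/(1+\theta\chi)$. So $f$ has conditional mean $4(\theta'-\theta)^2/k^2+O(\delta^3)$. Now \eqref{eqlim} gives $\E[fQ_1]=8/k^2$, a contradiction.
\end{IEEEproof}

\section{Intuitive Interpretation \& Potential Applications}\label{secint}

The group inverse balances the chances of the symbols at the next tick, assuming that both machines have the same history. After an erasure the histories differ, and a residue such as the correlation $\lambda^2$ of Proposition~\ref{propsharp} remains.

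The anti-stream keeps an account instead. After it has emitted $w$, the series $N_w1$ encodes the output law $JN_w1$ that its continuation must deliver against a fresh copy of the source. Memory in the source adds small signed corrections to this account. Each emitted symbol consumes one symbol of every pending correction, which shrinks it by the factor $\Lambda$. The corrections therefore never outweigh the constant term, and all probabilities stay positive.

For sensing, the online annihilator is a tape and one comparator, whatever the size of the pattern. For communication, Proposition~\ref{propdiv} allows any sufficiently weakly dependent target in place of white noise. An independent stream can thus imprint a prescribed law on a thinned carrier, which is related to the modulation scheme suggested in~\cite{CWR10}.

\section{Summary, Conclusions \& Future Work}\label{secsum}

Collision of independent streams does not realize the PFSA group sum, but near memoryless sources it has a division law of its own. This law gives every irreducible hidden Markov pattern that uses all symbols a unique anti-stream at each sufficiently small density. The anti-stream identifies the statistics of the pattern from a single sequence, and the admissible density has the optimal order. Under a mixing bound it can be generated exactly from data, though not with polynomial expected delay.

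Several questions remain. We have not optimized $c(\beta)$, and the exact threshold density is determined here only for the symmetric chain. Our construction uses an infinite-dimensional state space, and we do not know which patterns have finite-state anti-streams. Finally, a quantitative form of Proposition~\ref{propcancel} would bound the length of data needed to reject a wrong pattern.

\end{document}
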